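# Sharp Asymptotics of the Approximation Error for Smooth Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k$ be a smooth translation invariant kernel on a convex body $X\subset\mathbb R^n$. We study the distance from a Sobolev function to the ball of radius $R$ in the reproducing kernel Hilbert space, or in the range of any power of the integral operator. Smale and Zhou bounded this distance from above. We prove upper and lower bounds for its worst case that match as $R\to\infty$, including the leading constant. The kernel need not be radial or analytic, and only a weak regularity condition is imposed on its Fourier transform.

The bounds are expressed by a cut-off frequency, defined through plurisubharmonic functions. For radially decreasing Fourier transforms the cut-off depends on $X$ only through the diameter. We evaluate it within a factor of two for all such kernels, and exactly under a convexity condition. For inverse multiquadrics the sharp constant is given by an arithmetic-geometric mean. For Gaussians the rate is $(\ln\ln R/\ln R)^\sigma$, which disproves a conjecture of Dommel and Lakshmanan.

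*Keywords:* Learning theory; approximation error; reproducing kernel Hilbert space; sharp constant; plurisubharmonic function.

## 1. Introduction

Let $X\subset\mathbb R^n$ be a compact convex set with nonempty interior, volume $|X|$ and diameter $D$. Write $\|\cdot\|$ for the norm of $L^2(X)$ and $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$. Let $k\ne0$ be a continuous kernel whose Fourier transform is even, nonnegative and integrable, and put
$$L_Kb(x)=\int_Xk(x-t)b(t)\,dt,\qquad x\in X.$$
For $s,\sigma>0$, our problem is to find the **asymptotic behavior** as $R\to\infty$ of
$$E_{\sigma,s}(R):=\sup_{\|a\|_{\sigma,2}\le1}I_s(a,R),\qquad I_s(a,R):=\inf_{\|b\|\le R}\|a-L_K^sb\|. \tag{1.1}$$
Here $a$ is a real function on $\mathbb R^n$, and $\|a\|_{\sigma,2}^2=(2\pi)^{-n}\int(1+|\xi|^2)^\sigma|\hat a|^2d\xi$.

The main estimate of Smale and Zhou [12, Theorem 6.1] is an upper bound for $s=1$ and $X=[0,1]^n$. It gives $O((\ln R)^{-\sigma/4})$ for Gaussians, and $O((\ln R)^{-\sigma})$ with an unspecified constant for inverse multiquadrics. For these two kernels our results read as follows. The symbol $\sim$ means that the ratio tends to one, and AGM denotes the arithmetic-geometric mean.

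**Proposition 1.1.** *Let $c,\alpha,\sigma,s>0$. If $k(x)=(c^2+|x|^2)^{-\alpha/2}$, then*
$$E_{\sigma,s}(R)\sim\left(\frac{sc}{\mathrm{AGM}\big(1,\coth\frac{\pi D}{2c}\big)\,\ln R}\right)^{\sigma}.$$
*If $k(x)=e^{-|x|^2/c^2}$, then*
$$E_{\sigma,s}(R)\sim\left(\frac{sD}{2}\,\frac{\ln\ln R}{\ln R}\right)^{\sigma}.$$

Both formulas come from one theorem on kernels with $\hat k\approx e^{-\psi}$. Call a measurable function $\psi:\mathbb R^n\to[0,\infty]$ **admissible** if $\psi(0)<\infty$, if $\psi(\xi)/\ln|\xi|\to\infty$ as $|\xi|\to\infty$, and if for every $\eta\in(0,1)$ there are $\theta\in[1-\eta,1]$ and $\delta,C>0$ such that
$$\psi(\theta\xi+\xi')\le(1+\eta)\psi(\xi)+C,\qquad \xi\in\mathbb R^n,\ |\xi'|\le\delta. \tag{1.2}$$
Condition (1.2) holds with $\theta=1$ when $\psi$ is uniformly continuous. It holds with $\theta=1-\eta$ when $\psi$ is bounded near $0$ and has convex sublevel sets. In particular, we cover every $C^\infty$ kernel whose Fourier transform is bounded and radially nonincreasing, including band-limited ones.

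Let $h_X(y)=\max_{x\in X}x\cdot y$. For $\ell>0$, let $\mathcal U_\psi(\ell)$ be the class of plurisubharmonic functions $u$ on $\mathbb C^n$ satisfying
$$u(\zeta)\le2h_X(\operatorname{Im}\zeta)\quad(\zeta\in\mathbb C^n),\qquad u(\xi)\le\psi(\xi)-\ell\quad(\xi\in\mathbb R^n).$$
These functions are nonpositive on $\mathbb R^n$. The **cut-off frequency** is
$$\Omega_\psi(\ell):=\inf\{|\xi|:\ \xi\in\mathbb R^n,\ u(\xi)=0\text{ for some }u\in\mathcal U_\psi(\ell)\}. \tag{1.3}$$

**Theorem 1.1.** *Let $\psi$ be admissible, $\sigma,s>0$ and $0<\varepsilon<1$. Put $\ell=s^{-1}\ln R$.*

(i) *If $\hat k\ge c_0e^{-\psi}$ for some $c_0>0$, then for all large $R$,*
$$E_{\sigma,s}(R)\le(1+\varepsilon)\,\Omega_\psi\big((1-\varepsilon)\ell\big)^{-\sigma}.$$

(ii) *If $\hat k\le we^{-\psi}$ for some $0\le w\in L^1(\mathbb R^n)+L^\infty(\mathbb R^n)$, then for all large $R$,*
$$E_{\sigma,s}(R)\ge(1-\varepsilon)\,\Omega_\psi\big((1+\varepsilon)\ell\big)^{-\sigma}.$$

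(iii) *If both hypotheses hold, and $\psi(\lambda\xi)\ge\lambda^\beta\psi(\xi)$ for some $\beta\in(0,1]$ and all $\lambda\ge1$, $\xi\in\mathbb R^n$, then*
$$E_{\sigma,s}(R)\sim\Omega_\psi(s^{-1}\ln R)^{-\sigma}.$$

For example, (iii) applies to every log-concave $\hat k$, with $\psi=\ln(\hat k(0)/\hat k)$.

The cut-off can be computed. If $\psi(\xi)=q(|\xi|)$ with $q$ nondecreasing, it lies between $e/4$ and $e/2$ times
$$N_q(\ell):=\sup\{N:\ q(r)+DN\ln(N/r)<\ell\ \text{ for some }0<r\le N\} \tag{1.4}$$
(Theorem 4.1). If also $tq'(t)$ is positive and nondecreasing, Theorem 4.2 gives its exact value.

Theorem 1.1 does not cover kernels of finite smoothness, and it gives no threshold for $R$. We therefore complement it with an upper bound that holds for every $R$, has explicit constants, and needs no smoothness of $k$ (Theorem 3.1).

Section 2 reviews earlier work and draws consequences for learning theory. Section 3 contains the explicit bound, and Sec. 4 the evaluation of the cut-off. In Sec. 5 we prove Theorem 1.1 and work out examples, among them Proposition 1.1.

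## 2. Consequences for Learning Theory

The reproducing kernel Hilbert space of $k$ on $X$ is the range of $L_K^{1/2}$ (see [2]). So, for uniformly distributed inputs, $I_{1/2}(a,R)$ measures the bias of least squares learning over the ball of radius $R$ when $a$ is the regression function.

The interpolation approach of [12] was developed further in [3, Chapter 6] and [16]. For the Gaussian space, truncating the Fourier transform gives the better order $(\ln R)^{-\sigma/2}$. This appears in van der Vaart and van Zanten [13], who also prove a logarithmic lower bound that does not match it; see also [7]. Dommel and Lakshmanan [5, Remark 3.7] conjectured the order $(\ln R)^{-\sigma}$ on the cube, with a constant depending on $a$. We know of no published matching bounds for general smooth kernels, and of no published sharp constant for either kernel in Proposition 1.1.

The closest asymptotic theory is Widom's work [15] on the eigenvalues of $L_K$ on an interval. The three regimes of our examples already occur there, as do elliptic integrals in the exponential regime. Eigenvalues alone do not determine (1.1), which depends on the position of the eigenspaces relative to the Sobolev ball.

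Let $P_\tau$ be the spectral projection of $L_K$ for the interval $[0,\tau]$. The following truncation argument is standard; compare [12, Sec. 4].

**Lemma 2.1.** *For $\tau,R>0$ we have $\|P_\tau a\|\le I_s(a,R)+\tau^sR$. If $\|a\|\le\tau^sR$, then $I_s(a,R)\le\|P_\tau a\|$.*

**Proof.** The first claim follows from $\|P_\tau L_K^sb\|\le\tau^s\|b\|$. For the second, take $b=L_K^{-s}(a-P_\tau a)$. □

By Proposition 1.1, the least radius of a ball in the Gaussian space that guarantees the error $\epsilon$ on the Sobolev unit ball satisfies
$$\ln R\sim\frac{D}{4\sigma}\,\epsilon^{-1/\sigma}\ln(1/\epsilon),$$
whatever the fixed width $c$. The estimate of [12] requires $\ln R$ of order $\epsilon^{-4/\sigma}$. The conjecture of [5] also fails.

**Corollary 2.1.** *For a Gaussian kernel and any $\sigma,s>0$, there is $a\in H^\sigma(\mathbb R^n)$ with $\limsup_{R\to\infty}(\ln R)^\sigma I_s(a,R)=\infty$.*

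**Proof.** Otherwise Lemma 2.1 with $R=\tau^{-s/2}$ shows that the operators $(\ln(1/\tau))^\sigma P_\tau:H^\sigma(\mathbb R^n)\to L^2(X)$, $0<\tau<1/2$, are pointwise bounded. By the Banach–Steinhaus theorem they are uniformly bounded. Lemma 2.1 with $\tau=R^{-1/s}$ then gives $E_{\sigma,s}(R)=O((\ln R)^{-\sigma})$, contrary to Proposition 1.1. □

## 3. Linear Approximation with Explicit Constants

All our upper bounds are attained by the linear map $a\mapsto a-P_\tau a$. Extend functions $g\in L^2(X)$ by zero, so that
$$\langle L_Kg,g\rangle=(2\pi)^{-n}\int\hat k\,|\hat g|^2d\xi,\qquad|\hat g(\zeta)|\le|X|^{1/2}\|g\|\,e^{h_X(\operatorname{Im}\zeta)}. \tag{3.1}$$
Define
$$\Theta(N,\tau):=\sup\{|\hat g(\xi)|:\ |\xi|\le N,\ \|g\|\le1,\ \langle L_Kg,g\rangle\le\tau\}.$$

**Lemma 3.1.** *For all $N,R>0$,*
$$E_{\sigma,s}(R)\le N^{-\sigma}+(N/\pi)^{n/2}\,\Theta(N,R^{-1/s}).$$

**Proof.** Let $\|a\|_{\sigma,2}\le1$ and $\tau=R^{-1/s}$. By Lemma 2.1 it suffices to bound $\|P_\tau a\|$, which we may assume nonzero. The unit vector $g=P_\tau a/\|P_\tau a\|$ satisfies $\langle L_Kg,g\rangle\le\tau$, and
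$$\|P_\tau a\|=(2\pi)^{-n}\int\hat a\,\overline{\hat g}\,d\xi.$$
Apply the Cauchy–Schwarz inequality separately on $\{|\xi|>N\}$ and on $\{|\xi|\le N\}$. The latter set has volume at most $(2N)^n$. □

Thus we must show that $\hat g$ stays small beyond the region where $\hat k$ forces it to be small. Polynomial extrapolation, in the spirit of [1, 4], does this with explicit constants.

**Theorem 3.1.** *Let $X$ lie in a ball of radius $\rho$. Let $0<r\le N$ and $m\ge1$ be an integer, and suppose that $\mu(r):=\inf_{[-r,r]^n}\hat k>0$. Then for every $R>0$,*
$$E_{\sigma,s}(R)\le N^{-\sigma}+\Big(\frac{mN}r\Big)^{n/2}\frac{(2N/r)^m}{\sqrt{\mu(r)R^{1/s}}}+2|X|^{1/2}\Big(\frac{mN}\pi\Big)^{n/2}\frac{(2\sqrt n\,\rho N)^m}{m!}.$$

**Proof.** Translate the center of the ball to $0$. Let $\|g\|\le1$ and $\langle L_Kg,g\rangle\le\tau=R^{-1/s}$. The Taylor polynomial $p$ of $\hat g$ at $0$ of degree less than $m$ satisfies
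$$|\hat g(\xi)-p(\xi)|\le|X|^{1/2}(\rho|\xi|)^m/m!,\qquad\xi\in\mathbb R^n. \tag{3.2}$$
By (3.1) and (3.2), the root mean square of $p$ over $[-r,r]^n$ is at most
$$Z:=(\pi/r)^{n/2}(\tau/\mu(r))^{1/2}+|X|^{1/2}(\sqrt n\,\rho r)^m/m!.$$

The Legendre polynomial of degree $j$, normalized for $dt/2$ on $[-1,1]$, has symmetric real zeros and leading coefficient $\sqrt{2j+1}\binom{2j}j2^{-j}\le2^j$. For $T\ge1$, its modulus on $[-T,T]$ is largest at $T$, and is therefore at most $(2T)^j$. Expand $p(r\,\cdot)$ in tensor products of these polynomials. There are at most $m^n$ terms, so
$$|p(\xi)|\le m^{n/2}(2N/r)^mZ,\qquad|\xi|\le N.$$
Add (3.2) and apply Lemma 3.1. □

Take $m=\lceil2e^2\sqrt n\,\rho N\rceil$, so that the last term decays exponentially in $N$. With a small constant $\gamma>0$, the choice $r=1$, $N=\gamma\ln R/\ln\ln R$ gives the optimal order for Gaussians. The choice $r=N=\gamma\ln R$ does the same for inverse multiquadrics.

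## 4. The Cut-off Frequency

The quantity $\Omega_\psi(\ell)$ is nondecreasing in $\ell$ and nonincreasing in $\psi$. It does not change when $X$ is translated by $x_0$, since we may add the pluriharmonic function $2x_0\cdot\operatorname{Im}\zeta$ to $u$.

Throughout this section $q:[0,\infty)\to[0,\infty]$ is nondecreasing. We write $\mathcal V_q(\ell)$ and $\omega_q(\ell)$ for the class and the cut-off belonging to $n=1$, the interval $[-D/2,D/2]$ and the function $q(|t|)$. The growth condition is then $u(z)\le D|\operatorname{Im}z|$.

**Lemma 4.1.** *Let $\mathbf d$ be a unit vector parallel to a diameter of $X$. If $q(|\xi\cdot\mathbf d|)\le\psi(\xi)\le q(|\xi|)$ for all $\xi$, then $\Omega_\psi=\omega_q$. In particular, this holds for $\psi(\xi)=q(|\xi|)$.*

**Proof.** Put the midpoint of the diameter at $0$, so that $2h_X(y)\ge D|y\cdot\mathbf d|$. If $u\in\mathcal V_q(\ell)$ vanishes at a real $t$, then $u(\zeta\cdot\mathbf d)$ belongs to $\mathcal U_\psi(\ell)$ and vanishes at $t\mathbf d$.

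Conversely, let $u\in\mathcal U_\psi(\ell)$ vanish at $t\mathbf e$, where $\mathbf e$ is a real unit vector. After a translation, $h_X(\mathbf e)=h_X(-\mathbf e)\le D/2$. Then $z\mapsto u(z\mathbf e)$ belongs to $\mathcal V_q(\ell)$ and vanishes at $t$. □

We build extremal functions from the WKB phases of the prolate spheroidal equation. For $0\le\kappa<1$ and $\operatorname{Im}z>0$, put
$$f_\kappa(z)=-i\,\frac{\sqrt{z^2-1}}{\sqrt{z^2-\kappa^2}},\qquad V_\kappa(z)=\operatorname{Re}\int_1^zf_\kappa(z')\,dz',$$
where both roots are asymptotic to $z$ at infinity. Extend $V_\kappa$ to $\mathbb C$ by its boundary values and by $V_\kappa(\bar z)=V_\kappa(z)$.

On the real axis, $f_\kappa(t)$ is a negative multiple of $i$ for $|t|<\kappa$ and for $|t|>1$. In between it is real and has the sign of $t$. Hence $V_\kappa(t)=0$ for $|t|\ge1$, and
$$V_\kappa(t)=-\int_{\max\{|t|,\kappa\}}^1\sqrt{\frac{1-x^2}{x^2-\kappa^2}}\,dx,\qquad|t|\le1. \tag{4.1}$$
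For $\kappa>0$ the Laplacian of $V_\kappa$ is the positive measure $-2\operatorname{Im}f_\kappa(t)\,dt$ on $\mathbb R$. For $\kappa=0$ there is also a positive point mass, since $V_0-\ln|z|$ is harmonic near $0$. So $V_\kappa$ is subharmonic, and it is harmonic off $\{t\in\mathbb R:|t|\le\kappa\text{ or }|t|\ge1\}$.

Put $W(\kappa)=-V_\kappa(0)$. As $f_\kappa=-i+O(|z|^{-2})$ at infinity, the maximum principle in the half-planes gives
$$-W(\kappa)\le V_\kappa(z)-|\operatorname{Im}z|\le0. \tag{4.2}$$
Let $\mathbf K,\mathbf E$ be the complete elliptic integrals and $\kappa'=\sqrt{1-\kappa^2}$. The substitution $x^2=1-\kappa'^2\sin^2\phi$ gives
$$W(\kappa)=\mathbf K(\kappa')-\mathbf E(\kappa').$$
The classical formulas for these integrals show that $W'(\kappa)=-\mathbf E(\kappa')/\kappa\le-1/\kappa$, that $W(1-)=0$, and that $W(\kappa)+\ln\kappa\to\ln(4/e)$ as $\kappa\to0$. Therefore
$$\ln\frac1\kappa\le W(\kappa)\le\ln\frac4{e\kappa}. \tag{4.3}$$
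Also, for $0<t\le1$,
$$V_0(t)=\sqrt{1-t^2}-\ln\frac{1+\sqrt{1-t^2}}t\le-\ln\frac2{et}. \tag{4.4}$$

**Lemma 4.2.** *Let $0<r<N$ and $S=\{t\in\mathbb R:|t|\le r\text{ or }|t|\ge N\}$. Let $U$ be continuous on $\mathbb C$ and harmonic off $S$, with $U-D|\operatorname{Im}z|$ bounded. Suppose that on the real axis $U=0$ for $|t|\ge N$, $U<0$ for $|t|<N$, and $U(t)\ge q(|t|)-\ell$ for $|t|\le r$. Then $\omega_q(\ell)\ge N$.*

**Proof.** For $u\in\mathcal V_q(\ell)$, the function $u-U$ is upper semicontinuous, bounded above, subharmonic off $S$ and nonpositive on $S$. The extended maximum principle [10], with the single exceptional boundary point $\infty$, gives $u\le U$. So $u<0$ on $(-N,N)$. □

**Theorem 4.1.** *For every nondecreasing $q$ and every $\ell>q(0+)$,*
$$\frac e4\,N_q(\ell)\le\omega_q(\ell)\le\frac e2\,N_q(\ell).$$

**Proof.** Suppose that $0<r\le N$ and $q(r)+DN\ln(N/r)<\ell$. Then $q(r)<\ell$, so $\omega_q(\ell)\ge r$. If $N':=eN/4>r$, take $U(z)=DN'V_{r/N'}(z/N')$. On $[-r,r]$, (4.3) gives
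$$U\ge-DN'\ln(N/r)>q(r)-\ell,$$
and Lemma 4.2 applies. In either case $\omega_q(\ell)\ge eN/4$.

Next let $N>N_q(\ell)$, $N'=eN/2$ and $U(z)=DN'V_0(z/N')$. For $0<|t|\le N$, (4.4) and (1.4) give
$$U(t)\le-DN\ln(N/|t|)\le q(|t|)-\ell.$$
For $|t|\ge N$ we have $U(t)\le0\le q(N)-\ell$, and $U(0)=-\infty$. Together with (4.2), this shows that $U\in\mathcal V_q(\ell)$. Since $U(N')=0$, the upper bound follows. □

**Corollary 4.1.** *If $\psi$ is admissible, then $\Omega_\psi(\ell)$ is finite, tends to infinity, and satisfies $\ln\Omega_\psi(\ell)=o(\ell)$ as $\ell\to\infty$.*

**Proof.** Put $q_+(r)=\sup_{|\xi|\le r}\psi$ and $q_-(r)=\inf_{|\xi|\ge r}\psi$. By Lemma 4.1, $\omega_{q_+}\le\Omega_\psi\le\omega_{q_-}$. By (1.2) with $\xi=0$, $q_+$ is finite near $0$, so $N_{q_+}(\ell)\to\infty$.

If $q_-(r)+DN\ln(N/r)<\ell$ with $r\le N$, then either $DN<\ell$ or $q_-(N/e)<\ell$. Since $q_-(r)/\ln r\to\infty$, it follows that $N_{q_-}(\ell)$ is finite and $\ln N_{q_-}(\ell)=o(\ell)$. Apply Theorem 4.1. □

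The exact value is obtained by superposing the functions $V_\kappa$. The construction is modeled on the Mhaskar–Rakhmanov–Saff equation, and on the representation of weighted equilibrium measures as mixtures of arcsine laws (see [11]).

**Theorem 4.2.** *Let $q\in C[0,\infty)\cap C^1(0,\infty)$ with $q(0)=0$, and let $tq'(t)$ be positive and nondecreasing. For $N>0$ put*
$$\nu(\kappa)=\frac2\pi\int_0^\kappa\frac{t\,q'(Nt)\,dt}{\sqrt{(\kappa^2-t^2)(1-t^2)}},\qquad0<\kappa<1.$$
*There is a unique $\kappa_0\in(0,1)$ with $\nu(\kappa_0)=D$, and*
$$\omega_q(\Phi(N))=N,\qquad\text{where}\quad\Phi(N):=N\int_0^{\kappa_0}\big(\mathbf K(\kappa')-\mathbf E(\kappa')\big)\,d\nu(\kappa).$$

**Proof.** The function $p(t)=tq'(Nt)/\sqrt{1-t^2}$ is continuous and strictly increasing on $(0,1)$. Since $q(0)$ is finite, $p(0+)=0$. Hence
$$\nu(\kappa)=\frac2\pi\int_0^{\pi/2}p(\kappa\sin\phi)\,d\phi$$
increases continuously and strictly from $0$ to $\infty$. This defines $\kappa_0$.

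Integration by parts, Tonelli's theorem and the identity $\int_t^y\kappa\,[(y^2-\kappa^2)(\kappa^2-t^2)]^{-1/2}d\kappa=\pi/2$ give, for $0<y<1$,
$$\int_0^yx\int_0^x\frac{d\nu(\kappa)}{\sqrt{x^2-\kappa^2}}\,dx=\int_0^y\sqrt{y^2-\kappa^2}\,d\nu(\kappa)=\int_0^y\frac{\kappa\,\nu(\kappa)\,d\kappa}{\sqrt{y^2-\kappa^2}}=\int_0^yp(t)\,dt.$$
Differentiating in $y$, we see that the positive function
$$J(x):=\sqrt{1-x^2}\int_0^{\min\{x,\kappa_0\}}\frac{d\nu(\kappa)}{\sqrt{x^2-\kappa^2}}$$
satisfies $J(x)\le q'(Nx)$ almost everywhere on $(0,1)$, with equality almost everywhere on $(0,\kappa_0)$.

Define
$$U(z)=N\int_0^{\kappa_0}V_\kappa(z/N)\,d\nu(\kappa).$$
By (4.1), $U(t)=-N\int_{|t|/N}^1J(x)\,dx$ for $|t|\le N$, and $U(t)=0$ for $|t|\ge N$. Thus $\Phi(N)=-U(0)\le q(N)<\infty$, and
$$U(t)\le q(|t|)-\Phi(N)\quad(t\in\mathbb R),\qquad\text{with equality for }|t|\le\kappa_0N.$$
By (4.2) and dominated convergence, $U$ is continuous and subharmonic, and $-\Phi(N)\le U-D|\operatorname{Im}z|\le0$. So $U\in\mathcal V_q(\Phi(N))$, and $U(N)=0$ gives $\omega_q(\Phi(N))\le N$. Lemma 4.2 with $r=\kappa_0N$ gives the reverse inequality. □

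## 5. Sharp Rate for Kernel Approximation

To prove Theorem 1.1 we pass in both directions between the functions $\ln|\hat g|^2$ and the class $\mathcal U_\psi(\ell)$. Translate $X$ so that it contains the ball of some radius $\rho_0>0$ about $0$. Then $h_X(y)\ge\rho_0|y|$. We need three classical tools.

**Lemma 5.1.** *Let $u$ be plurisubharmonic with $u(\zeta)\le\gamma h_X(\operatorname{Im}\zeta)$ on $\mathbb C^n$. Suppose that $u\le-M\le0$ on the real ball with center $x$ and radius $d\in(0,\infty]$. Then for $y\ne0$,*
$$u(x+iy)\le\gamma h_X(y)-\frac{2M}\pi\arctan\frac d{|y|}.$$

**Proof.** Let $\mathbf e=y/|y|$. The function $u(x+z\mathbf e)-\gamma h_X(\mathbf e)\operatorname{Im}z$ is subharmonic or identically $-\infty$. It is nonpositive in the upper half-plane and at most $-M$ on $(-d,d)$. Apply the two-constants theorem [10] at $z=i|y|$. □

The next function is the exponent of the Kaiser–Bessel window.

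**Lemma 5.2.** *For $T>0$, the function $v_T(\zeta)=\big|\operatorname{Re}\sqrt{T^2-\sum_j\zeta_j^2}\,\big|-T$ is plurisubharmonic. It satisfies $v_T(\zeta)\le|\operatorname{Im}\zeta|$, $v_T(0)=0$, and $v_T(\xi)=-T$ for real $|\xi|\ge T$.*

**Proof.** The function $|\operatorname{Re}\sqrt z|=((|z|+\operatorname{Re}z)/2)^{1/2}$ is continuous and minimal at $0$. Elsewhere it is locally the modulus of a harmonic function. So it is subharmonic, and $v_T$ is plurisubharmonic.

Let $\zeta=x+iy$, $B=T^2+|y|^2$ and $z=B-|x|^2-2ix\cdot y$. Then $|z|\le B+|x|^2$, whence $|\operatorname{Re}\sqrt z|\le\sqrt B\le T+|y|$. The remaining claims are immediate. □

The third tool is the Ohsawa–Takegoshi theorem [9], in the following form. Let $Y$ be a bounded pseudoconvex domain, $\varphi$ a plurisubharmonic function on $Y$, and $\Pi$ a complex linear subspace. Then a holomorphic function $f$ on $Y\cap\Pi$ with $\int_{Y\cap\Pi}|f|^2e^{-\varphi}<\infty$ has a holomorphic extension $F$ to $Y$ with
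$$\int_Y|F|^2e^{-\varphi}\le C\int_{Y\cap\Pi}|f|^2e^{-\varphi},$$
where $C$ depends only on the dimension and the diameter of $Y$. We use a known consequence (compare [8]) and include its derivation.

**Lemma 5.3.** *If $\varphi$ is plurisubharmonic on $\mathbb C^n$ and $\varphi(\xi_1)=0$, there is an entire function $G$ with $G(\xi_1)=1$ and*
$$\int_{\mathbb C^n}|G(\zeta)|^2e^{-\varphi(\zeta)}(1+|\zeta-\xi_1|^2)^{-n-1}\le C_n.$$

**Proof.** Assume $\xi_1=0$. Let $Y$ consist of the points $(z_0,z)$ of the unit ball of $\mathbb C^{1+n}$ with $z_0\ne0$. Extend the function $1$ from $Y\cap\{z=0\}$, using the weight $\varphi(z/z_0)$. Averaging over the rotations $(z_0,z)\mapsto e^{it}(z_0,z)$ does not increase the weighted norm. It produces a function $G(z/z_0)$ with $G$ entire and $G(0)=1$. Substitute $z=z_0\zeta$ and integrate the Jacobian $|z_0|^{2n}$ over $|z_0|^2<(1+|\zeta|^2)^{-1}$. □

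**Proof of Theorem 1.1.** Fix $\eta\in(0,1/4)$, small in terms of $\varepsilon$ and $\sigma$, and take $\theta,\delta$ from (1.2). Below, constants $C$ may depend on $\eta$ and on the fixed data, but not on $\ell$, $g$, $u$ or the points considered.

*(i) The upper bound.* Put $N=\Omega_\psi((1-3\eta)\ell)$ and fix $A>\sigma+n/2$. We shall prove that, for large $\ell$,
$$\Theta\big((1-2\eta)N,e^{-\ell}\big)\le|X|^{1/2}N^{-A}. \tag{5.1}$$
Lemma 3.1 and Corollary 4.1 then give $E_{\sigma,s}(R)\le((1-2\eta)^{-\sigma}+o(1))N^{-\sigma}$. This implies (i) when $3\eta\le\varepsilon$ and $(1-2\eta)^{-\sigma}<1+\varepsilon$.

Let $0<\|g\|\le1$ and $\langle L_Kg,g\rangle\le e^{-\ell}$. For $\xi\in\mathbb R^n$ set
$$Z^2=(2\pi)^{-n}\int_{|\xi'|\le\delta}|\hat g(\theta\xi+\xi')|^2d\xi'.$$
Then $0<Z\le1$, and (1.2) and (3.1) give $Z^2\le Ce^{(1+\eta)\psi(\xi)-\ell}$.

Fix an integer $m\ge n/(2\eta)$. The derivatives of $\hat g$ of order $m$ are bounded by $C$ on $\mathbb R^n$. Taylor's formula on the ball of radius $t$ about $\theta\xi$, with the equivalence of norms on polynomials of degree less than $m$, gives
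$$|\hat g(\theta\xi)|\le C(t^{-n/2}Z+t^m),\qquad0<t\le\delta.$$
With $t=\delta Z^{1/(m+n/2)}$ we obtain $|\hat g(\theta\xi)|\le CZ^{1/(1+\eta)}$. Hence $u_0(\zeta):=\ln(|\hat g(\theta\zeta)|^2/|X|)$ satisfies
$$u_0(\zeta)\le2h_X(\operatorname{Im}\zeta),\qquad u_0(\xi)\le\psi(\xi)-\frac\ell{1+\eta}+C. \tag{5.2}$$

Put $B=2A\ln N$ and $T=B/(2\eta\rho_0)$. By Corollary 4.1, $B=o(\ell)$ and $T=o(N)$. Suppose that $u_0(\xi_0)>-B$ at a real point with $|\xi_0|\le(1-\eta)N$, and let
$$u_1(\zeta)=u_0(\zeta)+2\eta\rho_0\,v_T(\zeta-\xi_0).$$
By Lemma 5.2, $u_1\le2(1+\eta)h_X(\operatorname{Im}\zeta)$ and $u_1(\xi_0)>-B$, while $u_1(\xi)\le-B$ for real $|\xi-\xi_0|\ge T$. So $u_1$ attains its maximum over $\mathbb R^n$, say $-B_1\in(-B,0]$, at a point $\xi_1$ with $|\xi_1-\xi_0|<T$.

Set $u=(u_1+B_1)/(1+\eta)$, so that $u(\xi_1)=0$. Lemma 5.1 with $d=\infty$ gives $u\le2h_X(\operatorname{Im}\zeta)$. Since $\psi\ge0$, (5.2) gives, for large $\ell$,
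$$u(\xi)\le\psi(\xi)-(1+\eta)^{-2}\ell+C+B\le\psi(\xi)-(1-3\eta)\ell.$$
Thus $u\in\mathcal U_\psi((1-3\eta)\ell)$, and so $N\le|\xi_1|\le(1-\eta)N+T$. This is false for large $\ell$. Therefore $u_0\le-B$ on the real ball of radius $(1-\eta)N$. Since $\theta(1-\eta)\ge1-2\eta$, (5.1) follows.

*(ii) The lower bound.* Put $\ell'=(1+\varepsilon)\ell$. Choose $u\in\mathcal U_\psi(\ell')$ and a real $\xi_0$ with $u(\xi_0)=0$ and $|\xi_0|\le\Omega_\psi(\ell')+1$. Set
$$\xi_1=\xi_0/\theta,\qquad N=\frac{\Omega_\psi(\ell')+1}{1-\eta}\ge|\xi_1|,\qquad\varphi(\zeta)=(1-\eta)u(\theta\zeta).$$
Let $G$ be given by Lemma 5.3. Fix $0<t<\min\{1,\delta/2\}$ with $\frac2\pi\arctan\frac\delta{2t}\ge1-\eta$. The mean value inequality on complex balls of radius $t$ gives
$$|G(\zeta)|^2\le C(1+|\zeta-\xi_1|)^{2n+2}e^{\varphi^*(\zeta)},\qquad\varphi^*(\zeta):=\sup_{|\zeta'-\zeta|\le t}\varphi(\zeta'). \tag{5.3}$$

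We need two bounds for $\varphi^*$. The growth condition on $u$ gives
$$\varphi^*(\zeta)\le2(1-\eta)h_X(\operatorname{Im}\zeta)+C. \tag{5.4}$$
Next let $\xi$ be real with $\psi(\xi)<\infty$. By (1.2), $\varphi\le-(1-\eta)M$ on the real ball of radius $\delta$ about $\xi$, where
$$M=\max\{0,\ \ell'-(1+\eta)\psi(\xi)-C\}.$$
Lemma 5.1 with $d=\delta/2$, and the inequality $(1-\eta)^2(1+\eta)\le1$, yield
$$\varphi^*(\xi)\le C-(1-\eta)^2M\le C+\psi(\xi)-(1-\eta)^2\ell'. \tag{5.5}$$

Fix a smooth function $\chi$ supported in $\eta X$ with $\int\chi=1$, and put $F(\zeta)=G(\zeta)\hat\chi(\zeta-\xi_1)$. For every $A$ we have $|\hat\chi(\zeta)|\le C_A(1+|\zeta|)^{-A}e^{\eta h_X(\operatorname{Im}\zeta)}$. By (5.3) and (5.4),
$$|F(\zeta)|\le C_A(1+|\zeta-\xi_1|)^{-A}e^{h_X(\operatorname{Im}\zeta)}\qquad\text{for every }A. \tag{5.6}$$
Since $X$ is convex, the Paley–Wiener theorem [6, Theorem 7.3.1] shows that $F=\hat g$ for a smooth complex function $g$ supported in $X$. From $F(\xi_1)=1$ and (3.1) we get $\|g\|\ge|X|^{-1/2}$.

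By (5.3), (5.5) and the hypothesis $\hat k\le we^{-\psi}$,
$$\langle L_Kg,g\rangle\le Ce^{-(1-\eta)^2\ell'}\int\frac{w(\xi)\,d\xi}{(1+|\xi-\xi_1|)^{n+1}}\le Ce^{-(1-\eta)^2\ell'}. \tag{5.7}$$
Moreover, $(1+|\xi|^2)^{1/2}\le N+1+|\xi-\xi_1|$. So (5.6) and $N\to\infty$ give
$$\|g\|_{\sigma,2}^2\le N^{2\sigma}(\|g\|^2+C/N)=(1+o(1))N^{2\sigma}\|g\|^2.$$

Let $\eta$ be so small that $(1-\eta)^2(1+\varepsilon)\ge1+2\eta$ and $(1-\eta)^\sigma>1-\varepsilon$. Take $\tau=e^{-(1+\eta)\ell}$. By (5.7),
$$\|g-P_\tau g\|^2\le\tau^{-1}\langle L_Kg,g\rangle\le Ce^{-\eta\ell}.$$
Therefore $\|P_\tau g\|\ge(1-o(1))N^{-\sigma}\|g\|_{\sigma,2}$.

The squares of both norms are sums of the contributions of $\operatorname{Re}g$ and $\operatorname{Im}g$. Hence one of these two functions is nonzero and satisfies the same inequality. Normalize it to obtain a real $a$ with $\|a\|_{\sigma,2}=1$. By Lemma 2.1,
$$I_s(a,R)\ge(1-o(1))N^{-\sigma}-e^{-s\eta\ell}.$$
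The last term is $o(N^{-\sigma})$ by Corollary 4.1. This proves (ii).

*(iii)* If $u\in\mathcal U_\psi(\ell)$ and $\lambda\ge1$, then $\lambda^\beta u(\cdot/\lambda)\in\mathcal U_\psi(\lambda^\beta\ell)$. Hence
$$\Omega_\psi(\ell)\le\Omega_\psi(\lambda^\beta\ell)\le\lambda\,\Omega_\psi(\ell).$$
Let $\varepsilon\to0$ in (i) and (ii). □

We finish with three regimes of decay. The first contains the Gaussians, isotropic or not, with $\beta=2$.

**Example 5.1.** *Suppose that $c_0e^{-c_2|\xi|^\beta}\le\hat k(\xi)\le C_0e^{-c_1|\xi|^\beta}$ with positive constants and $\beta>1$. Then*
$$E_{\sigma,s}(R)\sim\left(\Big(1-\frac1\beta\Big)sD\,\frac{\ln\ln R}{\ln R}\right)^\sigma.$$
*If $\hat k$ has compact support and a positive lower bound near $0$, the same formula holds with $1/\beta=0$.*

**Proof.** Take $q(t)=ct^\beta$ in Theorem 4.2. For $\kappa\le1/2$ we have $\nu(\kappa)\asymp N^{\beta-1}\kappa^\beta$. So for large $N$, $\kappa_0\asymp N^{-(1-1/\beta)}$ and $\int_0^{\kappa_0}\nu(\kappa)\,d\kappa/\kappa=O(1)$. By (4.3) and integration by parts,
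$$\Phi(N)=DN\ln(1/\kappa_0)+O(N)=(1-1/\beta)DN\ln N+O(N).$$
Since $\omega_q$ is monotone,
$$\omega_q(\ell)\sim\frac{\ell}{(1-1/\beta)D\ln\ell},$$
independently of $c$. Apply Lemma 4.1 and Theorem 1.1, with $c=c_2$ in (i) and $c=c_1$ in (ii).

In the band-limited case, let $q=0$ on $[0,r]$ and $q=\infty$ elsewhere. Put $\ell=DNW(r/N)$ with $N>r$. The function $DNV_{r/N}(z/N)$ belongs to $\mathcal V_q(\ell)$ and satisfies the hypotheses of Lemma 4.2, so $\omega_q(\ell)=N$. By (4.3), $\omega_q(\ell)\sim\ell/(D\ln\ell)$ for every $r$. Use a small $r$ in (i) and a large $r$ in (ii). □

**Example 5.2.** *Suppose that $\hat k$ has a positive lower bound on every ball, and that $\ln\hat k(\xi)\sim-c|\xi|$ as $|\xi|\to\infty$, where $c>0$. Then*
$$E_{\sigma,s}(R)\sim\left(\frac{sc}{\mathrm{AGM}\big(1,\coth\frac{\pi D}{2c}\big)\,\ln R}\right)^\sigma. \tag{5.8}$$

**Proof.** For $q(t)=ct$, integration gives $\nu(\kappa)=\frac{2c}\pi\operatorname{artanh}\kappa$, so $\kappa_0=\tanh\frac{\pi D}{2c}$. We use the classical identities
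$$\frac d{d\kappa}\big(\kappa\mathbf K(\kappa')\big)=\frac{\mathbf K(\kappa')-\mathbf E(\kappa')}{1-\kappa^2},\qquad\mathbf K(\kappa')=\frac\pi{2\,\mathrm{AGM}(1,\kappa)}.$$
They give
$$\Phi(N)=\frac{2cN}\pi\,\kappa_0\mathbf K(\kappa_0')=\frac{cN}{\mathrm{AGM}(1,1/\kappa_0)}.$$
Thus $\omega_q(\ell)=c^{-1}\mathrm{AGM}(1,\coth\frac{\pi D}{2c})\,\ell$, and the coefficient is continuous in $c$. Apply (i) with $\psi=(c+\varepsilon)|\xi|$ and (ii) with $\psi=(c-\varepsilon)|\xi|$, and let $\varepsilon\to0$. □

The kernel $(c^2+|x|^2)^{-\alpha/2}$ is a scale mixture of Gaussians, so its Fourier transform is positive, radially decreasing and integrable. The transform is a constant multiple of $|\xi|^{(\alpha-n)/2}K_{(n-\alpha)/2}(c|\xi|)$, where $K_{(n-\alpha)/2}$ is the modified Bessel function (see [14]). Hence Example 5.2 applies for all $\alpha>0$. Together with Example 5.1, this proves Proposition 1.1.

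Lemma 4.1 also covers the nonradial kernel $\prod_j(c^2+x_j^2)^{-1}$ on $[0,1]^n$, with $\psi(\xi)=c\sum_j|\xi_j|$ and $q(t)=c\sqrt n\,t$. For this kernel (5.8) holds with $D=\sqrt n$ and with $c$ replaced by $c\sqrt n$.

**Example 5.3.** *If $\hat k(\xi)=e^{-c|\xi|^\beta}$ with $c>0$ and $0<\beta<1$, then*
$$E_{\sigma,s}(R)\sim\Big(\frac{sc}{\ln R}\Big)^{\sigma/\beta}.$$

**Proof.** Let $q(t)=ct^\beta$ and $r=(\ell/c)^{1/\beta}$. Every $u\in\mathcal V_q(\ell)$ is negative on $(-r,r)$. With $T=\ell/D$, Lemma 5.2 shows that $Dv_T(z-r-T)$ belongs to $\mathcal V_q(\ell)$ and vanishes at $r+T$. Hence $r\le\omega_q(\ell)\le r+\ell/D$, and so $\omega_q(\ell)\sim r$. Apply Lemma 4.1 and Theorem 1.1(iii). □
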